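# Error Exponents for the Recovery of a Planted k-Densest Sub-Hypergraph

Claude

*Autonomous unpublished manuscript*

***Abstract*—A set of k nodes is hidden in an h-uniform hypergraph with Gaussian weights on N nodes. An estimator must return k nodes of which at least k′ are correct. Earlier work bounds the signal-to-noise ratio at which this becomes possible. We determine the exponential rate of the optimal success probability below that point, and of the optimal failure probability above it. The upper and lower bounds match for all k = o(N) and all 2 ≤ h ≤ k, for targets k′ ranging from just above chance to exact recovery. The success exponent and the failure exponent near exact recovery are explicit. In the remaining case the failure exponent is the value of a deterministic variational problem. We solve that problem near the threshold, for large h, and for graphs with a strong signal.**

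## I. Introduction

Finding a sparse structure in noisy data is a basic task of high dimensional inference. In the *planted k-densest sub-hypergraph* problem [1], [2], every set of $h$ out of $N$ nodes carries a Gaussian weight, and the weights inside a hidden set of $k$ nodes have a positive mean. The model ranges from submatrix localization ($h=2$) to a planted random energy model ($h=k$).

Buhmann, Corinzia, Penna and Szpankowski [1] gave a signal-to-noise ratio (SNR) above which $k'$ hidden nodes can be found, and one below which exact recovery is impossible. These results are analogous to bounds on a channel capacity. We determine the analogue of the *reliability function*: how fast the best possible error probability approaches 0 or 1. Sharp thresholds follow as a by-product.

For $k'<k$ it does not suffice to analyze the maximum likelihood estimator (MLE), because an estimator may divide its $k$ nodes among several competing solutions. One must find the cheapest way for the noise to create competitors that no single output can serve at once. When a constant fraction of the nodes is required, we identify three scenarios:

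- Near the threshold, the planted weight sinks to the level of very many competitors. Dividing the output does not help.
- For large $h$ and a strong signal, the noise creates a few disjoint competitors, and the problem behaves like list decoding.
- For $h=2$ and a strong signal, the noise blurs part of the planted set with a group of outside nodes. This creates exponentially many overlapping competitors.

## II. Main Results

### A. Setting

**Definition 1** (PkSH [1], [2]). *The planted set $K$ is a uniformly random $k$-subset of $[N]$. Given $K$, the $h$-subsets of $[N]$, called hyperedges, have independent Gaussian weights of variance $\sigma^2$. The mean is $\mu>0$ for hyperedges inside $K$ and $0$ for the others.*

**Definition 2.** *An estimator maps the weights to a $k$-set $\hat K$. For $1\le k'\le k$, it succeeds if $|\hat K\cap K|\ge k'$. Let $P_{\sf rec}$ be the largest success probability of any estimator, and $P_{\sf fail}=1-P_{\sf rec}$. Exact recovery is the case $k'=k$.*

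Failure means missing at least $m:=k-k'+1$ planted nodes. All parameters may depend on $N$, subject to $2\le h\le k=o(N)$. Define $\ell$, $L$, $\gamma$ and $a$ by

$$\ell=\log\frac Nk,\qquad L=k\ell,\qquad \binom kh\frac{\mu^2}{2\sigma^2}=\gamma^2k\log N=a^2L. \tag{1}$$

Here $\gamma$ is the SNR of [1]. We write "$a<1$" or "$a>1$" to mean that $a$ stays in a compact subset of $(0,1)$ or of $(1,\infty)$. For $0\le j\le k$ put

$$q_j=\binom jh\Big/\binom kh,\qquad d_j=1-q_j,\qquad r_j=1-\frac jk .$$

The sequence $q_j$ is convex and $q_j\le (j/k)^h$. For $j<k$, the ratio $d_j/r_j$ is nondecreasing, from $1$ to $h$.

For a node set $A$, let $\xi_A$ be the vector equal to $\binom kh^{-1/2}$ on the hyperedges inside $A$ and to $0$ elsewhere. For a vector $y$ indexed by hyperedges, $y_V$ denotes its restriction to the hyperedges inside $V$. Norms are Euclidean.

### B. Results

We use the classical error exponent of orthogonal signals [11]:

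$$G(C,R)=\max_{0\le\theta\le1}\Big\{\frac{\theta C}{1+\theta}-\theta R\Big\}=\begin{cases}0&C\le R,\\ (\sqrt C-\sqrt R)^2&R\le C\le4R,\\ C/2-R&C\ge4R.\end{cases}$$

A *profile* is a finitely supported real vector $y$ indexed by the $h$-subsets of $\mathbb N$. With $V$ ranging over finite subsets of $\mathbb N$, and $S,T$ over $k$-subsets, define

$$F(y)=\max_V\Big\{\|y_V\|^2-\frac{|V|}k\Big\},\qquad \Psi(y)=\min_T\ \max_{S:\,|S\cap T|<k'}\langle y,\xi_S\rangle,$$

$$\mathcal E=\inf_y\big\{a^2+1+F(y)-2a\Psi(y)\big\},\qquad \mathcal E_{\rm ML}=\min_{0\le j<k'}G(a^2d_j,r_j). \tag{2}$$

Informally, $F(y)$ is the cost for the noise to contain a copy of $y$, and $\Psi(y)$ is the weight of a solution that even the best output fails to serve. The number $\mathcal E$ depends on $(k,h,k',a)$ only.

**Theorem 3 (Main Result).** *Let $2\le h\le k=o(N)$.*

**Below the threshold:** *Let $a<1$ and $k'\ge k(k/N)^{1-\epsilon}$ for a constant $\epsilon>0$. With $I_j=j\log(jN/k^2)$,*

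$$-\log P_{\sf rec}=(1+o(1))\min_{k'\le j\le k}\Big(\sqrt{I_j}-a\sqrt{q_jL}\Big)^2. \tag{3}$$

**Above the threshold:** *Let $a>1$. For every $k'$,*

$$-\log P_{\sf fail}=L\,\mathcal E+o(L), \tag{4}$$

*and $\mathcal E+o(1)\ge\mathcal E_{\rm ML}\ge(1-e^{-hm/k})\,G(a^2,1)$. Thus (4) gives the leading term whenever $hm/k$ is bounded away from zero. If instead $hm=o(k)$, then*

$$-\log P_{\sf fail}=m\Big[G\Big(a^2h\ell,\ \log\frac Nm\Big)-\log\frac km\Big]_++o(mh\ell). \tag{5}$$

A blind guess finds about $k^2/N$ nodes, which explains the condition on $k'$ in (3). For $k'=o(k)$, the right side of (3) is asymptotic to $I_{k'}$, the exponent of a blind guess. For fixed $h$, $k\to\infty$ and $k'/k\to\rho>0$, concavity reduces it to $L\min\{\sqrt\rho-a\rho^{h/2},\,1-a\}^2$.

The next theorem evaluates $\mathcal E$ in the three scenarios of the introduction.

**Theorem 4** (closed forms). *Let $a>1$. In (ii) and (iii), let $k\to\infty$ and $k'/k\to\rho\in(0,1)$.*

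*(i) If the minimum in $\mathcal E_{\rm ML}$ is attained at some $j$ with $a^2d_j\le4r_j$, then*
$$\mathcal E=\big(a\sqrt{d_j}-\sqrt{r_j}\big)^2+o(1).$$
*This applies with $j=0$ if $a\le2$ and $a(k'/k)^{h-1}\le1$. It applies for all $k'$ if $h=2$ and $a\le\sqrt2$.*

*(ii) Let $\frac1n<\rho<\frac1{n-1}$ for an integer $n\ge2$. Suppose $\limsup\ \max(a,n)^2\big(1+\rho-\frac1{n-1}\big)^{h-1}<1$, which holds for all large $h$. Then for large $N$,*
$$\mathcal E=\begin{cases}(a-1)^2&a\le n,\\ (n-1)(a^2/n-1)&a\ge n.\end{cases}$$

*(iii) If $h=2$ and $a\ge42$, then*
$$\mathcal E=(1-\rho)\Big(\frac{3+\rho}4\,a^2-1\Big)+o(1).$$

**Proposition 5.** *If $a>1$, $k\to\infty$ and $k'/k\to\rho\in(0,1)$, the MLE fails with probability $\exp(-L\mathcal E_{\rm ML}+o(L))$.*

So the MLE attains the optimal exponent in case (i). It falls short in case (iii), and in case (ii) when $\rho<1/2$ and $a>2$.

**Corollary 6** (thresholds). *Let $\gamma$ be constant and let $h$ be constant or tend to infinity, with $1/\sqrt h$ read as its limit. Suppose that $\beta_0=\lim\frac{\log k}{\log N}<1$ and $\beta_0'=\lim\frac{\log m}{\log N}$ exist, and put*
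$$\gamma_*=\max\Big\{\sqrt{1-\beta_0},\ \frac{\sqrt{1-\beta_0'}+\sqrt{\beta_0-\beta_0'}}{\sqrt h}\Big\}.$$
*If $\gamma>\gamma_*$, then $P_{\sf rec}\to1$. If $\gamma<\gamma_*$, then $P_{\sf rec}\to0$ both for exact recovery and for $k(k/N)^{1-\epsilon}\le k'\le(1-\epsilon)k$.*

*Proof.* We have $a\to\gamma/\sqrt{1-\beta_0}$. The first claim follows from (4) and (5), since $G(C,u)>v$ when $v\le u$ and $\sqrt C>\sqrt u+\sqrt v$. For $\gamma<\sqrt{1-\beta_0}$, use (3). If $k'\le(1-\epsilon)k$, then $\beta_0'=\beta_0$ and nothing is left. The remaining case of exact recovery is treated at the end of Appendix C. □

### C. Comparison with prior bounds

In our notation, the main theorem of [1] reads as follows, with $\beta_0''=\lim\log k'/\log N$.

**Theorem 7** (Theorem 3 of [1]). *Recovery of $k'$ nodes is possible if*
$$\gamma>\sqrt{1+\beta_0-2\beta_0'+\beta_0''}+\sqrt{\beta_0-\beta_0'+\beta_0''}.$$
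*Exact recovery is impossible if $\gamma<\max\{\sqrt{1/h},\sqrt{(1-\beta_0-\epsilon)k_\star/(2k)}\}$, where $\binom{k_\star}h/\binom kh\to0$.*

For $\beta_0<1$, Corollary 6 closes the gap for exact recovery. For a constant fraction of the nodes, it replaces $1+\sqrt{\beta_0}$ by the sharp value $\sqrt{1-\beta_0}$. It also shows that asking for only $k^\alpha$ nodes, polynomially more than chance provides, does not lower the threshold.

Parts of Corollary 6 are known. For $h=2$, the weak and exact recovery thresholds are due to Hajek, Wu and Xu [4]. For $0<\beta_0<1$ and $1\ll h\ll\sqrt k$, the lower bound $\sqrt{1-\beta_0}$ on exact recovery is in [3]. Our contribution is the exponents in Theorems 3 and 4. The works [1]–[4] bound error probabilities but do not determine their exponents.

## III. Related work

Yuan and Shang [5] give recovery conditions for uniform hypergraphs along the lines of [4]. Niles-Weed and Zadik [6] prove an all-or-nothing transition in sparse tensor PCA, at the point corresponding to $a=1$. Similar transitions hold for other planted subgraphs [7], [8].

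The work closest in aim is that of Goswami and Mukherjee [9]. They find the rates of the minimax risk for *detecting* a Gaussian submatrix or a subtensor of fixed order. Detection has two possible answers, so the problem of serving several solutions with one output does not arise. Chen and Guo [10] compute optimal success probabilities near the threshold for planted independent sets.

The function $G$ and the method of Lemma 10 are Gallager's [11]. The formula in Theorem 4(ii) is the list decoding exponent of orthogonal signals with list size $n-1$ (see [11], [12]). For $k'=k$, (3) reduces to the strong converse exponent of orthogonal signals (see [13]).

Several proof ideas are borrowed:

- The estimator uses the energy increment argument behind weak regularity [14]. Regularity was applied to large deviations in [15], and localized structures as the cause of a deviation appear in [16].
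- The proof of (3) combines a truncation of the likelihood ratio, as in [6], [9], with the high moment method of [17].
- Appendix E removes correlations by conditioning, in the spirit of [18].
- Lemma 8 is a variant of known estimates for the largest average submatrix [19].

## IV. Exponents via change of measure

After dividing the weights by $\sigma\sqrt{2L}$, we observe
$$Y=a\xi_K+Z,$$
where $Z$ has independent $\mathcal N(0,\frac1{2L})$ entries. The MLE maximizes $\langle Y,\xi_S\rangle$ over $k$-sets $S$.

Let $\mathbb P_0$ be the law under which $Y=Z$. The law of $g+Z$ has density $\Lambda(g)=\exp(L(2\langle g,Y\rangle-\|g\|^2))$ with respect to $\mathbb P_0$. Write $\Lambda_S=\Lambda(a\xi_S)$ and $M=\binom Nk$. For every event $\mathcal B$,

$$\mathbb P(K=S,\ Y\in\mathcal B)=M^{-1}\,\mathbb E_0[\Lambda_S\mathbf 1_{\mathcal B}]. \tag{6}$$

We often use $\binom Nv\le N^v/v!\le e^{v\ell+k}$ and $k=o(L)$. By passing to subsequences, we may assume that ratios such as $k'/k$ converge. Full proofs are in the appendices.

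### A. Probability tools

We use the tail bound $\mathbb P(\langle g,Z\rangle>t\|g\|)\le e^{-Lt^2}$ and three standard facts [20]. Let $W$ be the maximum of $n$ centered jointly Gaussian variables with variances at most $v$.

- $\mathbb EW\le\sqrt{2v\log n}$.
- $\mathbb P(|W-\mathbb EW|>t)\le2e^{-t^2/2v}$.
- Raising the covariances while keeping the variances fixed cannot increase $\mathbb EW$ (Slepian).

**Lemma 8** (best completion). *Let $|A|=i\le j\le k$, and let $H\subseteq[N]\setminus A$ have at least $cN$ nodes, for a constant $c>0$. Let $W$ be the maximum of $\langle Z,\xi_{A\cup B}-\xi_A\rangle$ over $B\subseteq H$ with $|B|=j-i$. Then, uniformly in these choices,*
$$\mathbb EW=\sqrt{(q_j-q_i)(j-i)/k}+o(1),\qquad \mathbb P(|W-\mathbb EW|>t)\le2e^{-Lt^2}.$$

Completing an $i$-set to a $k$-set therefore typically gains $\phi_i:=\sqrt{d_ir_i}$.

**Lemma 9** (planting). *Let $x$ be uniform on a product $D_1\times\dots\times D_n$ of finite sets, independent of $Z$. Let $g_x=\sum_{I\subseteq[n]}g_{I,x_I}$, where vectors with distinct labels $(I,x_I)$ are orthogonal and $\|g_{I,x_I}\|^2=w_I$. Put*
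$$\Gamma=\max_{J\subseteq[n]}\Big\{L\sum_{I\subseteq J}w_I-\sum_{i\in J}\log|D_i|\Big\}.$$
*For every event $\mathcal B$ and every $s\in(0,1]$,*
$$\mathbb P(Z\in\mathcal B)\ge\mathbb P(g_x+Z\in\mathcal B)^{1+1/s}\,2^{-n/s}\exp\big(-\Gamma-sL\|g_x\|^2\big).$$

**Lemma 10.** *For $j<k$, the probability that some $k$-set $S$ with $|S\cap K|=j$ weighs at least as much as $K$ is at most*
$$\binom kj\exp\Big(-G\Big(a^2Ld_j,\ \log\binom N{k-j}\Big)\Big)\le\exp\big(-L\,G(a^2d_j,r_j)+2k\big).$$

Summing over $j<k'$ shows that the MLE fails with probability at most $e^{-L\mathcal E_{\rm ML}+O(k)}$. For such $j$ we have $r_j\le d_j$ and $d_j\ge1-e^{-hm/k}$. Since $G$ is homogeneous, the inequalities stated after (4) follow once (4) is proved.

### B. Upper bound (failure is rare)

For a profile $y$ supported inside a finite node set $U$, define
$$\Psi_U(y)=\min_{T\subseteq U,\,|T|\le k}\ \ \max_{A\subseteq U,\ |A|\le k,\ |A\cap T|<k'}\big\{\langle y,\xi_A\rangle+\phi_{|A|}\big\}.$$
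This version of $\Psi$ lets typical noise complete a partial solution.

**Lemma 11.** *For every such $y$, we have $\mathcal E\le a^2+1+F(y)-2a\Psi_U(y)$.*

**Theorem 12.** *Under the respective hypotheses, $-\log P_{\sf fail}$ is at least the right sides of (4) and (5).*

*Proof Idea.* For (4), we fit a step profile $y$ on $O(k)$ nodes to the data by penalized least squares, and output a set attaining $\Psi_U(y)$. If this fails, the noise contains a structure of low complexity that costs about $\mathcal E$. A union bound shows this to be unlikely. For (5), Lemma 10 suffices. See Appendix B. □

### C. Lower bound (failure cannot be rarer)

**Theorem 13.** *Under the respective hypotheses, $-\log P_{\sf fail}$ is at most the right sides of (4) and (5).*

*Proof Idea.* For (4), we prune a nearly optimal profile to $O(k)$ nodes and plant it by Lemma 9. By Lemma 8, typical noise replaces the pruned part while avoiding any given output. For (5), we make $m$ planted nodes and $m$ outside nodes exchangeable. See Appendix C. □

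### D. Below the threshold (success is rare)

**Lemma 14.** *For every $t>0$ and every integer $p\ge1$,*
$$P_{\sf rec}\le2^ke^{-Lt^2}+\binom k{k'}\binom N{k'}^{1/p}\sum_{j=k'}^k\binom{pk}{j-k'}\exp\Big(-j\ell+L\big(a^2q_j+2at\sqrt{q_j}\big)\Big).$$

Appendix D proves this bound and matches it, either by a blind guess or by a search for the heaviest $j$-set. This gives (3) and completes the proof of Theorem 3.

## V. Conclusions

We have matched the upper and lower bounds on the error exponents of partial and exact recovery, on both sides of the threshold and for every hyperedge cardinality $h\ge2$. Outside the regimes of Theorem 4, the exponent in (4) is characterized by (2), but we have no closed form for it. The constant 42 is not optimized. We have not treated $k=\Theta(N)$ or unbounded $a$, and our estimators use exhaustive search.

## Appendix A: Proofs for Section IV-A

*Proof of Lemma 8.* Assume $n:=j-i>0$. There are at most $e^{n\ell+k}$ variables, each of variance $(q_j-q_i)/2L$. This gives the concentration bound and the upper bound on the mean.

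For the lower bound, take $n$ disjoint groups of $\lfloor cN/k\rfloor$ nodes in $H$, and keep only the sets $B$ with one node in each group. By convexity, the covariance for $B$ and $B'$ is
$$\frac{q_{i+|B\cap B'|}-q_i}{2L}\le\frac{|B\cap B'|}{n}\cdot\frac{q_j-q_i}{2L},$$
with equality if $B=B'$. The right side is the covariance of $\sqrt{(q_j-q_i)/(2Ln)}\sum_{v\in B}X_v$, for independent standard Gaussians $X_v$. The maximum of this process splits over the groups, and each group maximum has mean $(1+o(1))\sqrt{2\ell}$. Slepian's inequality concludes the proof. □

*Proof of Lemma 9.* The density of $g_x+Z$ is $D=\mathbb E_{x'}\Lambda(g_{x'})$. Evaluate it at $Y=g_x+Z$, and split the average according to $J=\{i:x'_i=x_i\}$. Put $g^J=\sum_{I\subseteq J}g_{I,x_I}$.

The vector $g_{x'}-g^J$ is orthogonal to every $g_{I,x_I}$. Given $x$ and the components of $Z$ along the $g_{I,x_I}$, the part of $D$ indexed by $J$ therefore has mean at most $\Lambda(g^J)\prod_{i\in J}|D_i|^{-1}$. Subadditivity and concavity of $z\mapsto z^s$ give
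$$\mathbb E_0D^{1+s}=\mathbb E\,D(g_x+Z)^s\le\sum_Je^{s(1+s)L\|g^J\|^2}\prod_{i\in J}|D_i|^{-s}\le2^ne^{s\Gamma+s^2L\|g_x\|^2}.$$
Now apply Hölder's inequality, $\mathbb E_0[D\mathbf 1_{\mathcal B}]^{1+s}\le\mathbb P_0(\mathcal B)^s\,\mathbb E_0D^{1+s}$. □

*Proof of Lemma 10.* Fix $A\subset K$ of size $j$, and put $W_S=\langle Y,\xi_S-\xi_A\rangle$. If $S\cap K=A$, then $W_S\sim\mathcal N(0,d_j/2L)$ is independent of $W_K\sim\mathcal N(ad_j,d_j/2L)$. Given $W_K$, the probability that some such $W_S$ reaches $W_K$ is at most
$$\Big(\binom N{k-j}e^{\lambda^2d_j/4L-\lambda W_K}\Big)^\theta\qquad(\lambda\ge0,\ 0\le\theta\le1).$$
For $\lambda=2aL/(1+\theta)$, this has mean $\binom N{k-j}^\theta e^{-\theta a^2Ld_j/(1+\theta)}$. Optimize $\theta$ and sum over $A$. The second inequality holds because $G$ is homogeneous, monotone and 1-Lipschitz in each argument. □

## Appendix B: Proofs for Section IV-B

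*Proof of Lemma 11.* For each $A\subseteq U$ of size $j<k$, take $k+1$ sets $B$ of $k-j$ new nodes, with all new sets disjoint. For each such pair add $\sqrt{r_j/d_j}\,(\xi_{A\cup B}-\xi_A)$ to $y$, and call the result $\tilde y$. The profile $y$ and the added pieces have disjoint supports.

If $|V\cap B|=i$, the piece belonging to $B$ contributes at most $(r_j/d_j)(q_{j+i}-q_j)\le i/k$ to $\|\tilde y_V\|^2$, by convexity. Hence $F(\tilde y)=F(y)$.

Every $k$-set avoids one of the sets $B$ attached to $A$, and $\langle\tilde y,\xi_{A\cup B}\rangle=\langle y,\xi_A\rangle+\phi_j$. Hence $\Psi(\tilde y)\ge\Psi_U(y)$. □

*Proof of Theorem 12, bound (4).* Fix $\delta\in(0,1)$, a constant $D\ge(a+\sqrt{a^2+1})^2$, and $R=\lceil D/\delta^2\rceil+3$. Constants in $O(\sqrt\delta)$ depend only on the range of $a$.

**The estimator.** A *frame* is a list $(A_1,\dots,A_n)$ of subsets of $[N]$, with union $V$. Its *size* is $\max(n,|V|/k)$. Its *space* consists of the vectors whose value at a hyperedge $e$ depends only on $\{i:e\subseteq A_i\}$, and is zero when that set is empty. This space has dimension at most $2^n$, and it grows when a set is appended. Let $\Pi$ be the orthogonal projection onto it.

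Among the frames of size at most $R-1$, choose one maximizing
$$\|\Pi Y\|^2-(1+\delta)|V|/k-\delta^2n. \tag{7}$$
Let $U$ be its union and $y=\Pi Y$. Output a $k$-set containing a set $T$ that attains $\Psi_U(y)$.

**The cost of the noise.** Let $\Theta$ be the maximum of $\|\Pi Z\|^2-|V\setminus K|/k$ over the frames of size at most $R$. At most $e^{v\ell+O(k)}$ of these frames have $|V\setminus K|=v$. For each of them, $2L\|\Pi Z\|^2$ is chi-square with at most $2^R$ degrees of freedom, so $\mathbb Ee^{(L-1)\|\Pi Z\|^2}\le L^{2^R}$. Markov's inequality and a union bound over $v\le Rk$ give, for bounded $t$,
$$\mathbb P(\Theta\ge t)\le e^{-Lt+o(L)}.$$
It remains to show that failure implies $\Theta\ge\mathcal E-O(\sqrt\delta)$. The zero profile gives $\mathcal E\le a^2+1$, so we may assume $\Theta\le a^2+1$.

**The chosen frame is small.** For every frame that includes $K$,
$$\|\Pi Z\|^2=\|\Pi Y\|^2-2a\langle Y,\xi_K\rangle+a^2. \tag{8}$$
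The frame $(K)$ gives $\langle Y,\xi_K\rangle\le a+\sqrt\Theta$. Appending $K$ to any frame of size at most $R-1$ and using (8) shows that the original frame satisfies
$$\|\Pi Y\|^2-|V|/k\le(a+\sqrt\Theta)^2\le D.$$
The empty frame has value $0$ in (7), so the chosen frame has $\delta|U|/k+\delta^2n\le D$. Its size is thus at most $R-3$, and $\|y\|^2\le2D/\delta$. In particular, all the modified frames below are admissible in (7).

**The value of $F(y)$.** Let $V\subseteq U$. Appending $V$ raises $\|\Pi Y\|^2$ by at most $\delta^2$. Hence $|\langle Y-y,g\rangle|\le\delta\|g\|$ for all $g$ in the enlarged space. In particular,
$$|\langle Y-y,y_V\rangle|\le\sqrt{2D\delta},\qquad |\langle Y-y,\xi_V\rangle|\le\delta\ \text{ if }|V|\le k. \tag{9}$$
The frame $(A_i\cap V)_i$ has union $V$, and its space contains $y_V$. The projection of $Y$ onto that space has squared norm at least
$$2\langle Y,y_V\rangle-\|y_V\|^2\ge\|y_V\|^2-O(\sqrt\delta).$$
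Comparing this frame with the chosen one in (7), for every $V\subseteq U$, gives
$$F(y)\le\|y\|^2-|U|/k+O(\sqrt\delta). \tag{10}$$

**Conclusion.** Let $A=K\cap U$ and $j=|A|$. Define $w$ by $w\sqrt{d_j}=\langle Y,\xi_K-\xi_A\rangle$, with $w=0$ if $j=k$. Append $A$ and $K$ to the chosen frame. The new space contains $\xi_K-\xi_A$, which is orthogonal to the old space. So the new projection of $Y$ has squared norm at least $\|y\|^2+w^2$.

Maximality in (7) gives $w^2\le(1+\delta)r_j+2\delta^2$, so $w\le\sqrt{r_j}+2\sqrt\delta$. By (8),
$$\Theta\ge\|y\|^2-\frac{|U|-j}k-2a\langle Y,\xi_A\rangle+a^2+\big(w^2-2aw\sqrt{d_j}\big).$$
The last bracket is convex in $w$. Its slope at $\sqrt{r_j}$ lies in $[-2a,0]$, because $a>1$ and $d_j\ge r_j$. It is therefore at least $r_j-2a\phi_j-4a\sqrt\delta$. With (9) and (10), we get
$$\Theta\ge a^2+1+F(y)-2a\big(\langle y,\xi_A\rangle+\phi_j\big)-O(\sqrt\delta).$$
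If the estimator fails, then $|A\cap T|<k'$, so $\langle y,\xi_A\rangle+\phi_j\le\Psi_U(y)$. Lemma 11 gives $\Theta\ge\mathcal E-O(\sqrt\delta)$. Finally let $\delta\to0$. □

*Proof of Theorem 12, bound (5).* Write $\kappa=a^2h\ell$, $u=\log(N/m)$ and $v=\log(k/m)$. Then $\kappa\to\infty$ and $m\kappa=o(L)$. Fix $\delta\in(0,1)$. We may assume $G(\kappa,u)-v>2\delta\kappa$, since otherwise $P_{\sf fail}\le1$ suffices.

Apply Lemma 10 with $j=k-i$ for each $i\ge m$. If $i\le\delta k/h$, then $d_j\ge1-e^{-ih/k}\ge(1-\delta)ih/k$. Also $\log\binom Ni\le i(u+1)$ and $\log\binom ki\le i(v+1)$. The term for $i$ is thus at most
$$\exp\big(-i\,[G(\kappa,u)-v-\delta\kappa-2]\big),$$
and these bounds sum to at most twice the one for $i=m$.

If $i>\delta k/h$, then $d_j\ge1-e^{-\delta}$. These terms total $e^{-\Omega(L)}$, which is negligible. Let $\delta\to0$. □

## Appendix C: Proofs for Section IV-C

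*Proof of Theorem 13, bound (4).* Fix $\delta\in(0,1)$ and a profile $y$ whose value in (2) is at most $\mathcal E+\delta$. Since $\Psi(y)\le\sqrt{F(y)+1}$, this value is at least $(\sqrt{F(y)+1}-a)^2$. Hence $F(y)=O(1)$.

**Pruning.** Let $U$ maximize $\|y_V\|^2-(1+\delta)|V|/k$ over $V$. The maximum is nonnegative, so $\delta|U|/k\le F(y)$. Thus $|U|=O(k)$ and $\|y_U\|=O(1)$, with constants depending on $\delta$. For a $k$-set $S$ and $A=S\cap U$, maximality gives
$$\|y_S-y_A\|^2\le\|y_{U\cup S}\|^2-\|y_U\|^2\le(1+\delta)r_{|A|}.$$
By Cauchy–Schwarz, $\langle y,\xi_S\rangle\le\langle y,\xi_A\rangle+\phi_{|A|}+\delta$. Therefore $\Psi_U(y_U)\ge\Psi(y)-\delta$.

**Planting.** In the first half of $[N]$, give each node of $U$ its own group of $\lfloor cN/k\rfloor$ nodes, for a small constant $c>0$. Map each node to a uniform element of its group, and let $g_x$ be the resulting copy of $y_U$. Lemma 9 applies with $\Gamma\le LF(y)+O(k)$.

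Let $\mathcal B$ be the following event: for every $k$-set $T\subset[N]$ there is a $k$-set $S$ with $|S\cap T|<k'$ and $\langle Y,\xi_S\rangle\ge\Psi(y)-4\delta$. We claim that $g_x+Z\in\mathcal B$ with probability $1-o(1)$.

Condition on $x$ and identify $U$ with its image. Except with probability $2^{|U|}e^{-L\delta^2}$, every $A\subseteq U$ with $|A|\le k$ has $\langle Z,\xi_A\rangle\ge-\delta$.

Split the second half of $[N]$ into $\lceil2/\delta^2\rceil$ nearly equal parts $H_i$. For given $A$ and $T$, the best completions of $A$ in the sets $H_i\setminus T$ use disjoint sets of hyperedges, so their gains are independent. By Lemma 8, all of them are below $\phi_{|A|}-2\delta$ with probability $O(e^{-2L})$. There are only $e^{L+O(k)}$ pairs $(A,T)$. The claim follows by choosing, for each $T$, the set $A$ given by the definition of $\Psi_U$.

**Conclusion.** Lemma 9 with a small constant $s$ gives $\mathbb P_0(\mathcal B)\ge e^{-L(F(y)+\delta)}$ for large $N$. By (6), every estimator fails with probability
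$$\frac1M\,\mathbb E_0\sum_{S:\,|S\cap\hat K|<k'}\Lambda_S\ \ge\ \frac{\mathbb P_0(\mathcal B)}M\,e^{L(2a\Psi(y)-8a\delta-a^2)}\ \ge\ e^{-L(\mathcal E+(8a+2)\delta)-k}.$$
Let $\delta\to0$. □

*Proof of Theorem 13, bound (5).* Keep $\kappa,u,v$ from Appendix B. Given $K$, choose uniformly $m$ disjoint groups of size $\lfloor k/m\rfloor$ in $K$, and $m$ disjoint groups of size $\lfloor(N-k)/m\rfloor$ outside $K$. Pick a uniform node from each group. This gives uniform $m$-sets $A\subset K$ and $B\subset[N]\setminus K$. With $K_0=K\setminus A$ and $\tau\in[0,1]$, put
$$y=a\xi_{K_0}+a\tau\sum_{w\in A\cup B}(\xi_{K_0\cup\{w\}}-\xi_{K_0}).$$

**Failure under the modified law.** Run any estimator on $y+Z$. Given $K_0$, $A\cup B$ and $Z$, its output is fixed, while $A$ is a uniform half of $A\cup B$. The output misses at least $m$ of the $k+m$ nodes of $K\cup B$. For at least one choice of the half, $K$ contains $m$ missed nodes. So the estimator fails with probability at least $4^{-m}$.

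**Linearization.** Put
$$\zeta_w=\xi_{K\cup\{w\}}-\xi_K\quad(w\notin K),\qquad \zeta_w=\xi_K-\xi_{K\setminus\{w\}}-c\,\xi_K\quad(w\in K).$$
Here $c\in[0,h/k]$ solves $c^2-\frac{2h}kc+\frac{h(h-1)}{k(k-1)}=0$; such a root exists by the intermediate value theorem. The vectors $\zeta_w$ are then orthogonal, with $\|\zeta_w\|^2\sim h/k$. Let
$$g=a\tau\sum_{w\in B}\zeta_w-a(1-\tau)\sum_{w\in A}\zeta_w.$$
We bound the entries of $y-a\xi_K-g$ in units of $a\binom kh^{-1/2}$.

- On a hyperedge inside $K$ with $i$ nodes in $A$, the absolute value is at most $cm+i\mathbf 1_{i\ge2}$. The average of $i(i-1)$ over these hyperedges is at most $(hm/k)^2$.
- Elsewhere, the absolute value is at most 1. It is nonzero only if the hyperedge meets $A$, has one node in $B$, and has all other nodes in $K$. There are at most $m^2\binom{k-1}{h-2}$ such hyperedges.

Hence $L\|y-a\xi_K-g\|^2=O(L(hm/k)^2)=o(m\kappa)$. For any vectors $y,y'$, Cauchy–Schwarz gives
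$$\mathbb P(y+Z\in\mathcal B)^2\le e^{2L\|y-y'\|^2}\,\mathbb P(y'+Z\in\mathcal B).$$
Averaging with Jensen's inequality, the estimator fails on $a\xi_K+g+Z$ with probability at least $e^{-o(m\kappa)}$.

**Removing $g$.** Apply Lemma 9 with $n=2m$, given $K$ and the groups, and average again. This gives $-\log P_{\sf fail}\le\Gamma+O(sm\kappa)+o(m\kappa)$, where
$$\Gamma=m\big[(1-\tau)^2\kappa-v\big]_++m\big[\tau^2\kappa-u\big]_++o(m\kappa).$$
Take $\tau=\min\{1,\max\{\frac12,\sqrt{u/\kappa}\}\}$. Since $v\le u$, each of the three cases in the definition of $G$ gives $\Gamma=m[G(\kappa,u)-v]_++o(m\kappa)$. Let $s\to0$. □

*End of the proof of Corollary 6.* The remaining case has $k'=k$, fixed $h$, $\beta_0>0$ and $\gamma\sqrt h<1+\sqrt{\beta_0}$. The MLE is optimal for exact recovery, and we use the usual single swap argument (compare [4]). Measure weights in units of $\sqrt{h/(2kL)}$.

Removing $w$ from $K$ loses $\langle Y,\zeta_w+c\xi_K\rangle$. In these units the loss is $\sqrt{2\kappa}+(1+o(1))X_w$, plus a common term tending to zero in probability, where the $X_w$ are independent standard Gaussians. With probability tending to one, the smallest loss is $(\gamma\sqrt h-\sqrt{\beta_0}+o(1))\sqrt{2\log N}$.

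Given the weights inside $K$, the gains from replacing that node by each of the $N-k$ outside nodes are independent standard Gaussians. The largest is $(1+o(1))\sqrt{2\log N}$, which exceeds the loss. So the MLE fails with probability tending to one. □

## Appendix D: Proofs for Section IV-D

*Proof of Lemma 14.* Call $S$ *regular* if $\langle Y,\xi_B\rangle\le aq_{|B|}+t\sqrt{q_{|B|}}$ for all $B\subseteq S$. The planted set is regular except with probability at most $2^ke^{-Lt^2}$. For $|A|=k'$, let
$$X_A=M^{-1}\sum_{S\supseteq A}\Lambda_S\mathbf 1\{S\text{ regular}\}.$$
By (6), the probability of success with a regular $K$ is at most
$$\binom k{k'}\mathbb E_0\max_AX_A\le\binom k{k'}\binom N{k'}^{1/p}(\mathbb E_0X_A^p)^{1/p}.$$

Expand $X_A^p$ as a sum over $S_1,\dots,S_p$. The first $i-1$ factors depend only on the weights inside $U=A\cup S_1\cup\dots\cup S_{i-1}$. Put $B=S_i\cap U$ and $j=|B|$. If $S_i$ is regular, then $\Lambda_B\le\exp(L(a^2q_j+2at\sqrt{q_j}))$. The ratio $\Lambda_{S_i}/\Lambda_B$ has mean one and is independent of the weights inside $U$.

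The fraction of $k$-sets $S_i$ with $S_i\supseteq A$ and $|S_i\cap U|=j$ is at most $\binom{pk}{j-k'}(k/N)^j$. Integrating out and summing over $S_p,\dots,S_1$ in this order bounds $(\mathbb E_0X_A^p)^{1/p}$ by the sum in the lemma. □

*Proof of (3).* For $k'\le j\le k$ we have $\epsilon j\ell\le I_j\le j\ell$ and $I_j=j\ell-O(k)$.

**Case $k'/k\to\rho>0$.** Put $t=\min_{j\ge k'}(\sqrt{j/k}-a\sqrt{q_j})$, which is bounded away from zero. The claim is $-\log P_{\sf rec}=Lt^2+o(L)$.

Every exponential in Lemma 14 is at most $e^{-Lt^2}$. So $P_{\sf rec}\le e^{-Lt^2+L/p+O(pk)}$ for every fixed $p$.

Conversely, let $j$ attain the minimum, and let $H$ consist of $\lfloor N/2\rfloor$ fixed nodes. Output a $k$-set containing the heaviest $j$-subset $\hat A$ of $H$. By (6), Jensen's inequality and Lemma 8,
$$\mathbb P(K\cap H=\hat A)=\frac1M\binom{N-|H|}{k-j}\mathbb E_0\Lambda_{\hat A}\ge e^{-j\ell+L(2a\sqrt{q_jj/k}-a^2q_j)-o(L)}=e^{-Lt^2-o(L)}.$$

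**Case $k'=o(k)$.** Fix a small $\delta>0$. For $k'\le j\le\delta k$ we have $q_jL\le(\delta/\epsilon)I_j$ and $I_j\ge I_{k'}$. The terms of (3) with $j>\delta k$ are $\Omega(L)$, whereas $I_{k'}=o(L)$. The claim is therefore $-\log P_{\sf rec}\sim I_{k'}$.

A fixed $k$-set meets $K$ in exactly $k'$ nodes with probability at least
$$\Big(\frac k{k'}\Big)^{k'}\Big(\frac k{eN}\Big)^{k'}\Big(1-\frac{2k}N\Big)^k=e^{-I_{k'}-O(k')}.$$

For the other direction, use Lemma 14 with a constant $t\le\min\{\epsilon/3,(1-a)^2\}$. If $j>tk$, then $\sqrt{j/k}-a\sqrt{q_j}\ge t$, so these terms of the sum total at most $2^{pk}e^{-Lt^2}$. If $j\le tk$, the exponent is at most $-(1-3t)j\ell$. These terms total at most
$$\exp\big(-(1-3t)k'\ell+pk(k/N)^{1-3t}\big)\le\exp\big(-(1-3t)k'\ell+pk'\big).$$
Also $\binom k{k'}e^{-k'\ell}\le e^{k'-I_{k'}}$ and $\binom N{k'}\le e^{k'(1+2\ell)}$. Since $k'\ell=o(L)$, we obtain
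$$\log P_{\sf rec}\le-I_{k'}+(3t+2/p+o(1))\,k'\ell.$$
As $k'\ell\le I_{k'}/\epsilon$, the claim follows on letting $t\to0$ and $p\to\infty$. □

## Appendix E: Proofs for Section II-B

*Proof of Theorem 4(i).* We know that $\mathcal E\ge\mathcal E_{\rm ML}-o(1)$. With $\theta=\min(1,a-1)$, every $j$ satisfies
$$G(a^2d_j,r_j)\ge G(a^2,1)+\theta\Big(\frac jk-\frac{a^2q_j}{1+\theta}\Big). \tag{11}$$
So a minimizing $j$ has $a^2q_j\ge j/k$.

Take $|U|=j$ and $y=a\xi_U$. Convexity gives $F(y)=a^2q_j-j/k$. Since $j<k'$, we have $\Psi_U(y)\ge aq_j+\phi_j$. Lemma 11 gives $\mathcal E\le(a\sqrt{d_j}-\sqrt{r_j})^2=\mathcal E_{\rm ML}$. The two special cases follow from (11) and from $d_j\le hr_j$, respectively. □

*Proof of Theorem 4(ii).* Lemma 11 with $U=\emptyset$ gives $\mathcal E\le(a-1)^2$. For $a\ge n$, take $y=\frac an\sum_{i\le n}\xi_{S_i}$ with disjoint $k$-sets $S_i$. Then $F(y)=a^2/n-n$. Since $nk'>k$, also $\Psi(y)\ge a/n$. This gives the second upper bound.

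For the lower bound, fix any profile $y$. We choose $k$-sets $S_1,\dots,S_n$ with $\langle y,\xi_{S_i}\rangle\ge\Psi(y)$, one at a time. At each step, take a $k$-set $T$ containing $\lfloor k/(n-1)\rfloor$ nodes of every earlier set, and choose the next set to meet $T$ in fewer than $k'$ nodes. The largest pairwise overlap $xk$ then satisfies $x\le1+\rho-\frac1{n-1}+o(1)$.

Let $V=\bigcup_iS_i$, $\bar\xi=\frac1n\sum_i\xi_{S_i}$ and $b=\max(a,n)$. Then $|V|\le(n-x)k$ and $\|\bar\xi\|^2\le1/n+x^h$. By hypothesis, $b^2x^h\le x$ for large $N$. Hence
$$F(y)\ge2b\langle y,\bar\xi\rangle-b^2\|\bar\xi\|^2-n+x\ge2b\Psi(y)-b^2/n-n.$$
For $a\ge n$, this is the required bound. For $a\le n$, combine it with $F(y)\ge0$ to get $F(y)\ge2a(\Psi(y)-1)$, which gives $\mathcal E\ge(a-1)^2$. □

*Proof of Theorem 4(iii).* Put $b=(1+\rho)/2$. The claimed value equals $a^2(1-b^2)-(1-\rho)$.

**Construction.** Take a core of $k-m$ nodes with $s_v=1$ and a pool of $2m$ nodes with $s_v=\frac12$. On these nodes let $y_{\{u,v\}}=as_us_v\binom k2^{-1/2}$. As in Appendix C, every $k$-set misses $m$ nodes of some set consisting of the core and half the pool. So $\Psi(y)\ge ab^2-o(1)$.

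A set $V$ with $z_1k$ core nodes and $z_2k$ pool nodes has
$$\|y_V\|^2-|V|/k=a^2(z_1+z_2/4)^2-z_1-z_2+o(1).$$
This function is convex on $[0,\rho]\times[0,2-2\rho]$. For $a^2\ge8$, comparing the four corners shows that $(\rho,2-2\rho)$ is a maximizer. Hence $F(y)=a^2b^2-2+\rho+o(1)$, which proves the upper bound.

**A fixed point.** For the lower bound, fix any profile $y$. All errors below are uniform in $y$. Let $\Omega$ consist of the nodes used by $y$ and $2k$ spare nodes. For each $T\subseteq\Omega$, choose a $k$-set $S(T)\subseteq\Omega$ with
$$\langle y,\xi_{S(T)}\rangle\ge\Psi(y),\qquad |S(T)\cap T|\le k'+(|T|-k)_+.$$
To do so, trim or pad $T$ to size $k$, apply the definition of $\Psi$, and replace the nodes not used by $y$ with spare nodes outside that $k$-set.

For $p\in[0,1]^\Omega$ with $\sum_vp_v=k$, let $T$ contain each $v$ independently with probability $p_v$, and put $S=S(T)$. The map $p\mapsto(\mathbb P(v\in S))_v$ is a continuous self-map of a compact convex set. By Brouwer's theorem, we may choose $p$ with $\mathbb P(v\in S)=p_v$ for all $v$.

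Put $\Delta=b-\frac1k\sum_vp_v^2$ and $w_v=\min(p_v,1-p_v)$. Since $\mathbb E(|T|-k)_+\le\sqrt k$,
$$\bar w:=\frac1k\sum_vw_v\ge\frac{\mathbb E|S\setminus T|}k\ge1-\rho-o(1). \tag{12}$$
We next prove that
$$\Delta\ge-o(1),\qquad \|\mathbb E\xi_S\|^2\le b^2-\frac{b\Delta}3+o(1). \tag{13}$$

**Conditioning.** Let $\chi=\mathbf 1_S/\sqrt k$ and $Q=\mathbb E\chi\chi^\top$. Then $\operatorname{tr}Q=1$ and $\|\mathbb E\xi_S\|^2\le\frac k{k-1}\|Q\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

Fix $\eta>0$. The eigenvectors of $Q$ with eigenvalue above $\eta^2$ span a space of dimension at most $\eta^{-2}$. Divide its unit ball into $O_\eta(1)$ cells of diameter at most $\eta$. Let $z$ be the conditional mean of $\chi$ given the cell containing the projection of $\chi$.

The matrix $Q-\mathbb Ezz^\top=\mathbb E(\chi-z)(\chi-z)^\top$ is positive semidefinite with trace at most 1. Its quadratic form is at most $\eta^2$ on unit vectors of that space, and also on unit vectors of the orthogonal complement. Its operator norm is thus at most $4\eta^2$, and its Frobenius norm is at most $2\eta$. So
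$$\|Q\|_F^2\le\nu+4\eta,\qquad\text{where }\nu:=\|\mathbb Ezz^\top\|_F^2.$$

The entries of $z$ lie in $[0,k^{-1/2}]$ and sum to $\sqrt k$. Therefore
$$\langle z,\ \chi+\mathbf 1_T/\sqrt k\rangle\le1+|S\cap T|/k.$$
Let $\bar z=\mathbb Ez=p/\sqrt k$ and $X=\langle z,\bar z\rangle\in[0,1]$, so that $\mathbb EX=b-\Delta$. For each of the $O_\eta(1)$ possible values $z_0$ of $z$, the variable $\langle z_0,\mathbf 1_T/\sqrt k-\bar z\rangle$ has second moment at most $1/k$. Hence $\mathbb E|\langle z,\mathbf 1_T/\sqrt k\rangle-X|=o(1)$. Conditioning on the cell gives
$$\|z\|^2+X\le2b+\varepsilon,\qquad\text{with }\varepsilon\ge0\text{ and }\mathbb E\varepsilon=o(1). \tag{14}$$

**Two bounds on $\nu$.** For an independent copy $z'$ of $z$, we have $\nu=\mathbb E\langle z,z'\rangle^2$ and $0\le\langle z,z'\rangle\le\frac12(\|z\|^2+\|z'\|^2)$. With (14),
$$\nu\le\mathbb E[X\|z\|^2]\le\mathbb E[X(2b-X)]+o(1)=b^2-\Delta^2-\operatorname{Var}X+o(1).$$
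Let $\Sigma$ be the covariance matrix of $z$. By (14), $0\le\operatorname{tr}\Sigma\le2\Delta+o(1)$. This gives $\Delta\ge-o(1)$, and also
$$\nu=(b-\Delta)^2+2\operatorname{Var}X+\|\Sigma\|_F^2\le b^2-2b\Delta+5\Delta^2+2\operatorname{Var}X+o(1).$$
Average the two bounds with weights $\frac56$ and $\frac16$, and let $\eta\to0$. This proves (13).

**The cost of the profile.** Let $V=\{v:ap_v\ge\omega\}$, with $\omega$ uniform on $(0,1]$. For an edge $e$, put $\pi_e=\mathbb P(e\subseteq S)$ and $\lambda_e=\mathbb P(e\subseteq V)$. We have $F(y)\ge\mathbb E[\|y_V\|^2-|V|/k]$ and $\Psi(y)\le\mathbb E\langle y,\xi_S\rangle$. Completing the square on each edge gives
$$F(y)-2a\Psi(y)\ge-a^2\binom k2^{-1}\sum_{e:\,\lambda_e>0}\frac{\pi_e^2}{\lambda_e}-\frac1k\sum_v\min(1,ap_v).$$
If $\lambda_e<1$, then $\lambda_e\ge a\pi_e$ and $e$ has an endpoint with $p_v<1/a$. Also $\sum_{e\ni v}\pi_e=(k-1)p_v$. The value of $y$ in (2) is therefore at least
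$$a^2\big(1-\|\mathbb E\xi_S\|^2\big)-\frac1k\sum_vf(p_v),\qquad f(p)=\begin{cases}(3a-1)p&p<1/a,\\1-p&p\ge1/a.\end{cases}$$
For $a\ge10$, checking the ranges $p_v<1/a$, $1/a\le p_v\le\frac12$ and $p_v\ge\frac12$ gives
$$f(p_v)\le w_v+7a\,w_v\big(\tfrac12-w_v\big).$$
Moreover, $\frac1k\sum_vw_v(\frac12-w_v)=\Delta-\frac12(\bar w-1+\rho)$. By (12), $\frac1k\sum_vf(p_v)\le1-\rho+7a\Delta+o(1)$. By (13), the value of $y$ is at least
$$a^2(1-b^2)-(1-\rho)+\Big(\frac{a^2b}3-7a\Big)\Delta-o(1).$$
The coefficient of $\Delta$ is nonnegative, since $b\ge\frac12$ and $a\ge42$. As $\Delta\ge-o(1)$, the lower bound follows. □

*Proof of Proposition 5.* Lemma 10 gives the upper bound on the failure probability. For the lower bound, fix a small $\delta>0$ and $j\le k'-\delta k$. Restricting $j$ in this way changes $\mathcal E_{\rm ML}$ by $O(\delta)$, because convexity bounds the increments of $q_j$ below $k'$ by $1/(k-k')$.

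Put $\tau=\max\{a/2,\sqrt{r_j/d_j}\}\le a$. Fix $K$ and a $j$-set $A\subset K$. Let $S'=A\cup B$, where $B$ has one uniform node from each of $k-j$ disjoint groups of size $\lfloor(N-k)/k\rfloor$ outside $K$. Shift the noise by
$$g=-(a-\tau)(\xi_K-\xi_A)+\tau(\xi_{S'}-\xi_A)+\delta\xi_{S'}.$$
Split $g$ according to the nodes of a hyperedge that lie outside $K$. Lemma 9 then applies, and convexity of $q$ gives
$$\Gamma/L=(a-\tau)^2d_j+\tau^2d_j-r_j+O(\delta)=G(a^2d_j,r_j)+O(\delta).$$
It suffices to show that the MLE fails with probability $1-o(1)$ after the shift.

Put $U=K\cup S'$ and $\psi=aq_j+\tau d_j$. With probability $1-o(1)$, the set $S'$ has weight $\psi+\delta+o(1)$. By Lemma 8 and a union bound over the subsets of $U$, with probability $1-o(1)$ we also have $\langle Z,\xi_S\rangle\le\phi_{|S\cap U|}+o(1)$ for all $k$-sets $S$.

Suppose $|S\cap K|\ge k'$, and let $i=|S\cap U|$. Then $i\ge j$, so $\phi_i\le\tau d_i$. Also $|S\cap S'|\le(1-\delta)k$. The weight of $S$ is thus at most
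$$\tau q_i+(a-\tau)q_j+\delta(1-\delta)+\tau d_i+o(1)=\psi+\delta-\delta^2+o(1).$$
So $S'$ outweighs every successful output. Let $s\to0$ in Lemma 9, and then $\delta\to0$. □
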